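\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{corollary}{\textbf{Corollary}}[theorem]
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}{\operatorname{step}}

\begin{document}
\title{Shallow Sigmoid Network can Perfectly Classify Separable Data below the ReLU Parameter Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that linear projections cut the support of a distribution, with a margin, into $K$ cells of constant label. Min and Chung classified such data perfectly by a 4-layer sigmoid network with $m$ outputs that spends $(m+1)K$ parameters on the labels. Under the same hypothesis, and for fixed numbers of classes and outputs, we construct a 6-layer sigmoid network that spends $O(K/\psi(K))$, where $\psi(K)=\log K\sqrt{\log\log K/\log\log\log K}$. This is below the $\Omega(K/\log K)$ parameters required by every ReLU or threshold architecture of fixed depth. With $O(T)$ layers the cost is $O(K/(T\psi(K/T^2)))$, which stays below the ReLU lower bound for all $T\le K^{1/2-\eta}$, $\eta>0$ fixed. It follows that the VC dimension of fixed-depth sigmoid networks with $W$ parameters is not $O(W\log W)$. The construction turns a recent counterexample to the $\tau$-conjecture for Newton polygons into a shallow decoder of binary digits.
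\end{abstract}

\section{Introduction}

How large a classifier has to be depends on the structure of its data. Min and Chung~\cite{MC} studied this question for distributions separated by $n$ projections of $\R^d$, where the $s$-th projection has $k_s$ intervals. Writing $K=\prod_s k_s$, their most general theorem gives a 4-layer sigmoid network with
\begin{equation}\label{eq:old}
n(d+1)+2\textstyle\sum_s k_s+(m+1)K
\end{equation}
parameters whose $m$ outputs are almost surely within $\epsilon$ of a prescribed code of the label. The first two terms describe the cells. The last term stores their labels, and it is the one we reduce.

A real parameter can hold many labels in its binary expansion. The difficulty is to read them with few layers. Known decoders of size $S$ read $O(\log S)$ bits per layer, and ReLU networks cannot do better. The main idea of this paper is that sigmoid networks can. Two sigmoid layers can evaluate a sum of products of exponential sums, and such an expression can represent $2^\nu$ Gaussian bumps with only $2^{o(\nu)}$ terms. We use this to build a 6-layer classifier (Sec.~\ref{sec:shallow}). We then repeat the decoder to obtain a bound for larger depths, and we treat the case of a single projection (Sec.~\ref{sec:deep}).

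The bounds are stated with
\begin{equation}
\psi(x)=\log x\,\sqrt{\frac{\log\log x}{\log\log\log x}}
\end{equation}
for $x\ge x_0:=\exp(e^e)$, and $\psi(x)=\psi(x_0)$ for $1\le x<x_0$. Logarithms are natural unless a base is shown. The function $\psi$ is nondecreasing, and $\psi(x)/\log x\to\infty$.

\subsection{Prior Work}

Bounds smaller than~\eqref{eq:old} come from work on memorizing $K$ well-separated points, which can be applied to the cell indices. With growing depth, Park et al.~\cite{Park} use $O(K^{2/3})$ parameters for sigmoid or ReLU units. Vardi et al.~\cite{Vardi} use $O(\sqrt{K\log K})$ ReLU parameters, or $\tilde O(K/L)$ at depth $\tilde O(L)$. Yang and Yang~\cite{Yang} refine the trade-off between width and depth.

All ReLU constructions face the same barrier. A piecewise linear architecture with $W$ parameters and $L$ layers has VC dimension $O(WL\log W)$~\cite{BHLM}. To realize all binary labelings of $K$ points it therefore needs
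\begin{equation}\label{eq:barrier}
W=\Omega\big(K/(L\log K)\big).
\end{equation}
For fixed $L$ the same holds for piecewise polynomial activations~\cite{BMM}. Sigmoid networks have VC dimension $O(W^4)$~\cite{KM} and attain $\Omega(W^2)$ at unbounded depth~\cite{KS}. At fixed depth, the best lower bound we know of is the $\Omega(W\log W)$ already attained by threshold units~\cite{Maass}. Li et al.~\cite{LRWW} separate sigmoid from ReLU networks in the number of gates, using growing depth. Our networks go below~\eqref{eq:barrier} already at fixed depth.

The algebraic tool is due to Frijio~\cite{Frijio}, who also lists related constructions. He writes $\sum_{u<2^\nu}(-1)^uX^uY^{u^2}$, up to a monomial factor, as a sum of products of sparse polynomials of total size $\exp(O(\nu/(\log\nu)^{1/4}))$. Our Lemma~\ref{lem:sparse} follows his argument with two small changes: we attach weights to the bits of $u$, and we stop his recursion earlier, which improves the exponent. Our contribution is the resulting decoder and the bounds on classification and VC dimension. Packing labels into digits is standard~\cite{BMM,BHLM,Vardi}, as is multiplication by difference quotients of the sigmoid~\cite{KS}.

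\section{Network Construction with a Fixed Number of Layers}\label{sec:shallow}

In this section we fix the model, state two lemmas, and construct the shallow classifier. The hypothesis on the data is that of~\cite{MC}.

\begin{definition}\label{def:sep}
Given unit vectors $a_1,\dots,a_n\in\R^d$, numbers $b_{s,1}<\dots<b_{s,k_s+1}$ and $\delta>0$, the cell with index $\mathbf i=(i_1,\dots,i_n)\in\prod_s[1:k_s]$ is
\[
\mathcal X_{\mathbf i}=\{x: b_{s,i_s}+\delta<a_s^Tx<b_{s,i_s+1}-\delta\ \text{for all } s\}.
\]
A distribution $D$ on $\R^d\times[1:c]$ is $(k_1,\dots,k_n)$-separable with $\delta$-margin if there are such cells and labels $y_{\mathbf i}$ for which, almost surely, $x\in\mathcal X_{\mathbf i}$ and $y=y_{\mathbf i}$ for some $\mathbf i$.
\end{definition}

After discarding unused projections and labels, we assume $k_s\ge2$ and $2\le c\le K$. In particular $n\le\log_2K$. We take $K$ larger than an absolute constant and put $\lambda=\lceil\log_2c\rceil$. Given $f:[1:c]\to\R^m$ and $\epsilon>0$, we want a network $g$ with
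\begin{equation}\label{eq:acc}
\mathbb P_{(x,y)\sim D}\Big(\max_{1\le j\le m}|g_j(x)-f_j(y)|>\epsilon\Big)=0 .
\end{equation}

An $L$-layer network has $L-1$ hidden layers with activation $\rho(t)=1/(1+e^{-t})$ and an affine output layer. Connections join consecutive layers only. As in~\cite{MC}, the projections $a_s^Tx$ are formed once, at a cost of $nd$ parameters. Every other connection and every bias counts as one parameter, whether or not its value depends on $D$.

We first design \emph{ideal networks}. They are layered in the same way, but a hidden unit computes one of
\[
\step(t)=\one[t>0],\qquad e^t,\qquad t_1t_2\cdots t_r,
\]
where $t,t_1,\dots,t_r$ are affine functions of the preceding layer. A product with $r=1$ copies an affine function. The first layer consists of the units $\step(a_s^Tx-b_{s,i})$, $i\in[1:k_s+1]$, which equal $\one[i\le i_s]$ on $\mathcal X_{\mathbf i}$. No step unit may have argument $0$ on a cell.

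\begin{lemma}\label{lem:sim}
{\it An ideal network can be approximated arbitrarily well, uniformly on $\bigcup_{\mathbf i}\mathcal X_{\mathbf i}$, by sigmoid networks of the same depth. A step or exponential unit becomes one neuron, and a product of $r$ factors becomes $2^r$ neurons. A connection between units that become $N$ and $N'$ neurons becomes at most $NN'$ connections.}
\end{lemma}
\begin{IEEEproof}
As $M\to\infty$, we have $\rho(Mt)\to\step(t)$ for $t\ne0$, and $e^M\rho(t-M)\to e^t$. Since $\rho$ is not a polynomial, there is a $\tau$ with $\rho^{(r)}(\tau)\ne0$. Taylor's formula gives, as $h\to0$,
\[
\sum_{A\subseteq[1:r]}\frac{(-1)^{r-|A|}}{h^r\rho^{(r)}(\tau)}\,
\rho\Big(\tau+h\sum_{i\in A}t_i\Big)\to t_1\cdots t_r .
\]
The outer coefficients are absorbed by the weights of the next layer, which gives the stated counts.

Each ideal layer is constant on each cell, so it takes finitely many values. Replace the layers from last to first. When we reach a layer, the later layers already form a fixed continuous map whose error on those finitely many values is strictly below the tolerance. A sufficiently accurate replacement of the current layer preserves the strict inequality. In the first layer the convergence is uniform on the cells, because $|a_s^Tx-b_{s,i}|>\delta$ there.
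\end{IEEEproof}

The second lemma provides the decoder. Call $\phi:[0:2^\nu-1]\to\R$ a \emph{bit product} if $\phi(u)=\prod_i\phi_i(\mathrm{bit}_i(u))$ for some functions $\phi_i:\{0,1\}\to\R$.

\begin{lemma}\label{lem:sparse}
{\it For every $\nu\ge1$ there are integers $r\ge1$ and $S\ge\max(\nu,2^r)$, with
\[
\log S=O\big(\nu\sqrt{\log\log\nu/\log\nu}\big)\quad(\nu\to\infty),
\]
such that for every bit product $\phi$ and every $\Lambda>0$ there are real $\alpha_{ijl},\mu_{ijl}$ satisfying, for all $\theta\in\R$,
\begin{equation}\label{eq:sparse}
\sum_{u=0}^{2^\nu-1}\phi(u)e^{\Lambda(2u\theta-u^2)}
=\sum_{i=1}^S\prod_{j=1}^r\sum_{l=1}^S\alpha_{ijl}e^{\mu_{ijl}\theta}.
\end{equation}}
\end{lemma}

The proof is given in full in the Appendix. Denote either side of~\eqref{eq:sparse} by $G_\phi(\theta)$. The right side is a linear function of two ideal layers, one of exponentials and one of products. The left side shows that
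\begin{equation}\label{eq:gauss}
e^{-\Lambda\theta^2}G_\phi(\theta)=\sum_u\phi(u)e^{-\Lambda(\theta-u)^2}.
\end{equation}
If $\nu=\lceil\kappa\psi(x)\rceil$ for a constant $\kappa>0$, then $\nu\sqrt{\log\log\nu/\log\nu}\sim\kappa\log x$ as $x\to\infty$. We fix a small absolute $\kappa$ so that, for all $x\ge1$,
\begin{equation}\label{eq:choice}
\nu=\lceil\kappa\psi(x)\rceil\quad\Longrightarrow\quad S=O(x^{1/60}).
\end{equation}

\begin{theorem}\label{thm:shallow}
{\it Let $D$ be as in Def.~\ref{def:sep}. For every $f$ and $\epsilon>0$, condition~\eqref{eq:acc} is met by

(i) a 6-layer sigmoid network with
\[
nd+O\Big(\sum_sk_s+\frac{K\log c}{\psi(K)}+cmK^{3/4}\Big)
\]
parameters, whose wiring depends only on $d,c,m,k_1,\dots,k_n$;

(ii) a 4-layer sigmoid network with
\[
nd+O\Big(\sum_sk_s+\frac{mK\log c}{\log K}\Big)
\]
parameters. The implied constants are absolute.}
\end{theorem}

Part (i) is the main result. Part (ii) applies Lupanov's grouping method~\cite{Lup} and shows what can be saved at the depth of~\eqref{eq:old}.

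\begin{IEEEproof}
By Lemma~\ref{lem:sim} it suffices to construct ideal networks with error at most $\epsilon/2$. Units that become at most four neurons change the counts only by a constant factor.

\emph{Layers 1 and 2.} The first layer costs $nd+O(\sum_sk_s)$. The indicator that $i_s$ lies in a given range is a difference of two of its units. We place the cells injectively in a table with $K_1$ rows and $K_2$ columns, where
\[
K_1K_2\le2K,\qquad K^{1/3}\le K_2\le2K^{2/3},
\]
and hence $K_1\le2K^{2/3}$.

If every $k_s<K^{1/3}$, take the first $s$ with $k_1\cdots k_s\ge K^{1/3}$. The column of a cell is $(i_1,\dots,i_s)$, and its row consists of the other coordinates. Otherwise we may assume $k_1\ge q:=\lceil K^{1/3}\rceil$. The column is then $i_1\bmod q$, and the row is $(\lceil i_1/q\rceil,i_2,\dots,i_n)$.

Layer 2 computes the indicators $U_i$ of the rows and $V_j$ of the columns. A conjunction of at most $n$ range conditions takes one step unit with $O(n)$ connections. The indicators of $i_1\bmod q$ are affine in layer 1 and take $O(k_1)$ connections in total. Thus layer 2 costs $O(k_1+K^{2/3}\log K)$. Table entries that hold no cell receive label $1$.

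\emph{Part (i), layer 3.} Choose $\nu,S,r$ by~\eqref{eq:choice} with $x=K$. Since $c\le K$ and $K$ is large, $\nu\ge\lambda$. So $B=\lfloor\nu/\lambda\rfloor\ge\nu/(2\lambda)$. Divide the columns into groups of $B$, the last possibly shorter. For row $i$ and group $\gamma$, let $\theta_{i\gamma}\in[0:2^\nu-1]$ have as its $p$-th field of $\lambda$ bits the label, minus one, in row $i$ and the $p$-th column of $\gamma$.

For each $\gamma$, layer 3 contains the two products
\[
\Big(\sum_{j\in\gamma}V_j\Big)\Big(\sum_i\theta_{i\gamma}U_i\Big),\quad
\Big(\sum_{j\in\gamma}V_j\Big)\Big(\sum_i\theta_{i\gamma}^2U_i\Big).
\]
Their sums over $\gamma$ are $\theta$ and $\theta^2$, where $\theta$ is the integer stored for the row and group of the input. For $p\in[1:B]$, the layer also contains the sum $Z_p$ of the indicators of all columns that are $p$-th in their group. The cost is
\[
O\big((K_1+B)\lceil K_2/B\rceil\big)=O\Big(\frac{K\log c}{\psi(K)}+K^{2/3}\Big).
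\]

\emph{Part (i), layers 4 to 6.} Let $\phi_{p,y}(u)$ indicate that the $p$-th field of $u$ equals $y-1$. This is a bit product. For every $p\in[1:B]$ and $y\in[1:c]$, layer 4 computes the $rS^2$ exponentials in~\eqref{eq:sparse} for $\phi_{p,y}$. In the first factor of each product we use $e^{\mu\theta-\Lambda\theta^2}$ in place of $e^{\mu\theta}$. This is allowed because both $\theta$ and $\theta^2$ are affine in layer 3. Layer 4 also copies the $Z_p$.

Layer 5 computes the $S$ products for each $(p,y)$, each with the additional factor $Z_p$. By~\eqref{eq:gauss}, the output layer can form
\[
\sum_{y=1}^cf(y)\sum_{p=1}^BZ_p\sum_u\phi_{p,y}(u)e^{-\Lambda(\theta-u)^2}.
\]
As $\theta$ is an integer in $[0:2^\nu-1]$, the innermost sum is within $2^\nu e^{-\Lambda}$ of $\phi_{p,y}(\theta)$. Exactly one $Z_p$ equals $1$, and for that $p$ we have $\phi_{p,y}(\theta)=\one[y=y_{\mathbf i}]$ on $\mathcal X_{\mathbf i}$. For large $\Lambda$ the output is therefore within $\epsilon/2$ of $f(y_{\mathbf i})$ on every cell.

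Recall that $B,r,2^r\le S$. After the replacement in Lemma~\ref{lem:sim}, layers 4, 5 and 6 cost $O(cS^4K^{2/3})$, $O(cS^5)$ and $O(cmS^3)$, respectively. By~\eqref{eq:choice} their sum is $O(cmK^{3/4})$. The labels, the cells, $f$ and $\epsilon$ affect only the values of the parameters. This proves (i).

\emph{Part (ii).} Now take $B=\lfloor\log K/(12\log c)\rfloor$. If $B=0$, put all products $U_iV_j$ in layer 3. The cost $O(mK)$ is then within the bound. Otherwise divide the columns into groups of $B$. For each group $\gamma$, word $\pi\in[1:c]^\gamma$ and output coordinate $l$, layer 3 contains
\[
\Big(\sum_{i:\ \text{row $i$ reads $\pi$ on $\gamma$}}U_i\Big)
\Big(\sum_{j\in\gamma}f_l(\pi_j)V_j\Big).
\]
The sum over $\gamma$ and $\pi$ equals $f_l(y_{\mathbf i})$ on $\mathcal X_{\mathbf i}$. For fixed $\gamma$ and $l$, each row is connected to just one of these units. Since $c^B\le K^{1/12}$, the last two layers cost $O(m\lceil K_2/B\rceil(K_1+Bc^B))=O(mK/B)$.
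\end{IEEEproof}

With the one-hot code $f$ and $\epsilon<1/2$, the largest output identifies the label almost surely. Because the wiring in (i) does not depend on the labels, we also obtain a bound on capacity.

\begin{corollary}\label{cor:vc}
{\it There are 6-layer sigmoid architectures with two inputs, an arbitrarily large number $W$ of parameters, and VC dimension
\[
\Omega\Big(W\log W\sqrt{\log\log W/\log\log\log W}\Big).
\]}
\end{corollary}
\begin{IEEEproof}
Under any binary labeling, the uniform distribution on $[1:k]^2$ is $(k,k)$-separable with $1/4$-margin by the coordinate projections. Apply (i) with $m=1$, codes $\pm1$ and $\epsilon=1/2$. A single architecture with $W=O(k^2/\psi(k^2))$ parameters shatters these $k^2$ points. For large $k$ we have $W\le k^2$, so $k^2=\Omega(W\psi(W))$.
\end{IEEEproof}

\section{Extension to Larger Depth}\label{sec:deep}

We now apply the decoder $T$ times to one stored number. This divides the cost of the labels by about $T$. It also replaces the term $cmK^{3/4}$ by $cm$.

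\begin{theorem}\label{thm:deep}
{\it Let $D$ be as in Def.~\ref{def:sep}, put $I=K\lceil\log_2c\rceil$, and let $1\le T\le\sqrt I$ be an integer. For every $f$ and $\epsilon>0$, condition~\eqref{eq:acc} is met by a sigmoid network with $3T+8$ layers and
\begin{equation}\label{eq:deep}
nd+O\Big(\sum_sk_s+cm+\frac{I}{T\,\psi(I/T^2)}\Big)
\end{equation}
parameters. The implied constant is absolute, and the wiring depends only on $d,c,m,T,k_1,\dots,k_n$.}
\end{theorem}
\begin{IEEEproof}
Put $\xi=I/T^2$ and choose $\nu,S,r$ by~\eqref{eq:choice} with $x=\xi$. We have $T\nu\ge\lambda$. This is clear if $T\ge\lambda$. Otherwise $T\le\log_2K$, so $\xi\ge\sqrt K$ and $\nu\ge\lambda$ for large $K$. Hence $B=\lfloor T\nu/\lambda\rfloor\ge T\nu/(2\lambda)$.

\emph{Storage.} As in~\cite{MC}, number the cells by $J=\sum_s(i_s-1)\prod_{s'<s}k_{s'}$. Divide them into blocks of $B$ consecutive numbers. Write the labels of a block, each minus one, in fields of $\lambda$ bits. Pad this string with zeros and cut it into $\nu$-bit integers $u_1,\dots,u_T$. Set
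\[
\theta_t=\sum_{t'=t}^Tu_{t'}2^{-(\nu+3)(t'-t)} .
\]
Then $0\le\theta_t-u_t\le1/8$ and $\theta_{t+1}=2^{\nu+3}(\theta_t-u_t)$.

Layer 2 computes $J$, which is affine in layer 1. Layer 3 copies $J$ and computes $\step(J-\beta B+1/2)$ for $1\le\beta<\lceil K/B\rceil$. Every function of the block is affine in these steps. So layer 4 can compute $\theta_1$ for the block of the input, and the position $p=J\bmod B$. These layers cost $nd+O(\sum_sk_s+I/(T\nu))$.

\emph{Decoding.} Round $t$ occupies layers $3t+2$ to $3t+4$ and starts with $\theta_t$ affine in layer $3t+1$. Take $\Lambda=\nu$ and $\phi(u)=2\,\mathrm{bit}_i(u)-1$. At $\theta=\theta_t$, the term $u=u_t$ of~\eqref{eq:gauss} has absolute value at least $e^{-\nu/64}$. The other terms total at most $2^\nu e^{-49\nu/64}<e^{-\nu/64}$ in absolute value. Thus $G_\phi(\theta_t)\ne0$ and
\[
\step(G_\phi(\theta_t))=\mathrm{bit}_i(u_t).
\]
By~\eqref{eq:sparse}, one layer each of exponentials, products and steps gives all $\nu$ bits of $u_t$. We copy $\theta_t$ and $p$ through the round, so that $\theta_{t+1}$ is affine in its last layer.

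\emph{Selection.} Each bit that is not padding belongs to the label at a known position $p'$ and has a known place value. The last layer of its round also computes $\step(p-p'\pm1/2)$, whose difference is $\one[p=p']$. The next layer multiplies this indicator by the bit and its place value. The layer after that adds the result to a running total, which is copied forward.

In layer $3T+6$ the total is $y_{\mathbf i}-1$. Layer $3T+7$ computes $\one[y_{\mathbf i}\ge y]$ for $y\in[2:c]$ by step units, and $f(y_{\mathbf i})$ is affine in these. The last two layers cost $O(cm)$.

Since $\nu,r,2^r\le S$, a round costs $O(S^5)=O(\sqrt\xi)$ parameters after Lemma~\ref{lem:sim}, selection included. Finally,
\begin{equation}\label{eq:sqrt}
T\sqrt\xi=\sqrt I=\frac{I}{T\sqrt\xi}=O\Big(\frac{I}{T\psi(\xi)}\Big),
\end{equation}
which gives~\eqref{eq:deep}.
\end{IEEEproof}

Consider binary labels on a $k\times k$ grid in the plane, with $T\le K^{1/2-\eta}$ for a fixed $\eta>0$. Then~\eqref{eq:deep} is $O(K/(T\psi(K)))$. This is smaller than the ReLU lower bound~\eqref{eq:barrier} at the same depth by a factor tending to infinity. At $T=\lfloor\sqrt I\rfloor$ the labels cost $O(\sqrt I)$, the order already known for equally spaced points (see~\cite{Yang}).

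For one projection with $k$ intervals, $T=1$ gives $d+O(k+cm)$ parameters, compared with $d+(m+1)k$ for the 2-layer network of~\cite{MC}. If one architecture must serve all margins, a term linear in $k$ is unavoidable: shattering all generic sets of $k$ points takes at least $(k-1)/2$ parameters~\cite{Sontag}. Wide margins remove this term.

\begin{corollary}\label{cor:one}
{\it Let $n=1$, with boundaries $b_1<\dots<b_{k+1}$. Suppose that $R=\lceil(b_{k+1}-b_1)/\delta\rceil$ is large and $c\le R$. Put $I=R\lambda$ and let $1\le T\le\sqrt I$. Then~\eqref{eq:acc} is met with $3T+10$ layers and
\[
d+O\Big(cm+\frac{I}{T\psi(I/T^2)}\Big)
\]
parameters. For $R=O(k)$, fixed $c,m$ and $T=1$, this is $d+o(k/\log k)$.}
\end{corollary}
\begin{IEEEproof}
We use three shifted copies, as in~\cite{Lu}. Let $t=(a_1^Tx-b_1)/\delta$, so that $1<t<R-1$ on the cells. For $\sigma\in\{0,1/3,2/3\}$, the integer $J=\lfloor t+\sigma\rfloor$ lies in $[0:R-1]$ and satisfies $|J-t|<1$. By the margin, $b_1+\delta J$ lies in the same interval $(b_i,b_{i+1})$ as $a_1^Tx$. So $J$ determines the label.

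Call $\sigma$ \emph{good} for $x$ if $t+\sigma$ is at distance at least $1/6$ from the integers. Let $q=\lceil\sqrt R\rceil$. A first layer copies $t$ and finds $\lfloor J/q\rfloor$ as a sum of $q$ steps. A second layer copies this quotient and finds $J\bmod q$ as a sum of $q-1$ steps. When $\sigma$ is good, all these steps have arguments of absolute value at least $1/6$. Since $t$ is bounded, sigmoid layers approximate these two layers uniformly on such inputs. They cost $d+O(\sqrt R)$, which is within the bound by~\eqref{eq:sqrt}.

Append layers $2$ to $3T+7$ of Thm.~\ref{thm:deep}, with $K$ replaced by $R$, and replace units as in Lemma~\ref{lem:sim}. The final neurons always lie in $[0,1]$. When $\sigma$ is good, they can be made to lie within $1/8$ of $\one[y_{\mathbf i}\ge y]$. At least two shifts are good for every $x$. Hence the sum of three corresponding neurons is at least $7/4$ if $y_{\mathbf i}\ge y$, and at most $5/4$ otherwise. One more layer of steep sigmoids centered at $3/2$, followed by the output layer, completes the network.
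\end{IEEEproof}

\section{Conclusion}

Six sigmoid layers suffice to store the labels of a separable distribution in $o(K/\log K)$ parameters, for fixed numbers of classes and outputs. No piecewise polynomial architecture of fixed depth can do this. The gain over~\eqref{eq:barrier} grows slowly and relies on very large, very precise weights, so the result concerns expressive power and is not a practical design. We do not prove that $\psi$ is optimal: for two classes, the bound of~\cite{KM} gives only $W=\Omega(K^{1/4})$. It remains open whether $K^{1-\eta}$ parameters suffice at fixed depth, and whether four layers can reach $o(K/\log K)$.

\appendix
\section*{Proof of Lemma~\ref{lem:sparse}}

The argument is that of~\cite[Secs.~2--5]{Frijio}, with the two changes described in the Introduction. Letters other than $\nu,\phi,\Lambda,\theta,r,S$ are local to this appendix.

Let $P(e)$ be the number of partitions of the integer $e\ge0$. It is nondecreasing, and $P(e)\le\exp(\pi\sqrt{2e/3})\le\exp(3\sqrt e)$~\cite[Thm.~14.5]{Apostol}. By the Cauchy--Schwarz inequality,
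\begin{equation}\label{eq:count}
\prod_{i=1}^MP(e_i)\le\exp(3\sqrt{ME})\quad\text{if }\sum_ie_i\le E .
\end{equation}

\subsection{A separation identity}

\emph{Claim} (\cite[Lemma~3.1]{Frijio}). Let $a,c$ range over a set of size $P(e_0)$ and $b,d$ over a set of size $P(e_1)$. Put $w=2(e_0+e_1)$. Then
\begin{equation}\label{eq:sepid}
\one[a=c]\,\one[b=d]=\sum_{s=0}^wF_s(a,b,c,d)
\end{equation}
for real arrays $F_s$ with two properties. As a matrix indexed by $(a,b)\times(c,d)$, $F_s$ has rank at most $(w+1)^2P(s)$. As a matrix indexed by $(a,d)\times(c,b)$, it has rank at most $(w+1)^2P(w-s)$.

To prove this, define polynomials $B_{kq}(z)$, $k,q\ge1$, by
\[
\sum_{q\ge1}B_{kq}(z)x^{q-1}=\frac{k(1-z)(1-x)^{k-1}}{(1-zx)^{k+1}} .
\]
Then $\deg B_{kq}\le q$ and $B_{kq}(1)=0$. From $\sum_kkv^{k-1}=(1-v)^{-2}$ and
\[
(1-zx)(1-zy)-z(1-x)(1-y)=(1-z)(1-zxy)
\]
we get the identity of formal power series
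\[
\sum_{k\ge1}\frac{kz^k(1-z)^2((1-x)(1-y))^{k-1}}{((1-zx)(1-zy))^{k+1}}=\frac{z}{(1-zxy)^2}.
\]
Its coefficient of $x^{p-1}y^{q-1}$ reads
\begin{equation}\label{eq:orth}
\sum_{k\ge1}\frac{z^k}{k}B_{kp}(z)B_{kq}(z)=pz^p\,\one[p=q].
\end{equation}

Take four sequences of variables $\alpha,\beta,\gamma,\eta$, and put
\begin{align*}
Q={}&\sum_ppz^p(\alpha_p\gamma_p+\beta_p\eta_p)\\
&+\sum_{p,q}z^pB_{pq}(z)(\alpha_p\eta_q+\gamma_p\beta_q)\\
&+\sum_{p,q}z^qB_{pq}(1/z)(\alpha_p\beta_q+\gamma_p\eta_q).
\end{align*}
Identify a partition $a$ with its sequence of multiplicities, so that $|a|=\sum_ppa_p$ and $\alpha^a=\prod_p\alpha_p^{a_p}$. For $|a|=|c|=e_0$ and $|b|=|d|=e_1$, let $H_{abcd}(z)$ be the coefficient of $\alpha^a\beta^b\gamma^c\eta^d$ in $\exp Q$.

A monomial of $Q$ with indices $p,q$ has a polynomial coefficient $A(z)$ of degree at most $p+q$. Exchanging $\beta$ and $\eta$ replaces this coefficient by $z^{p+q}A(1/z)$. Hence
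\begin{equation}\label{eq:sym}
\deg H_{abcd}\le w,\qquad H_{adcb}(z)=z^wH_{abcd}(1/z).
\end{equation}
At $z=1$ only the first sum in $Q$ survives. So
\[
H_{abcd}(1)=\chi(a)\chi(b)\one[a=c]\one[b=d],
\]
where $\chi(a)=\prod_pp^{a_p}/a_p!$. Therefore~\eqref{eq:sepid} holds with $F_s=[z^s]H_{abcd}/(\chi(a)\chi(b))$.

For the ranks, let
\begin{align*}
\ell_k(\alpha,\beta)&=k\alpha_k+\textstyle\sum_qB_{kq}(z)\beta_q,\\
N(\alpha,\beta)&=\textstyle\sum_{p,q}z^qB_{pq}(1/z)\alpha_p\beta_q .
\end{align*}
By~\eqref{eq:orth},
\[
Q=N(\alpha,\beta)+N(\gamma,\eta)+\sum_k\frac{z^k}{k}\ell_k(\alpha,\beta)\ell_k(\gamma,\eta).
\]
Exponentiating gives a sum over all partitions $\pi$,
\[
H_{abcd}(z)=\sum_\pi\frac{z^{|\pi|}\,C_\pi(a,b;z)\,C_\pi(c,d;z)}{\prod_kk^{\pi_k}\pi_k!}.
\]
Here $C_\pi(a,b;z)$ is the coefficient of $\alpha^a\beta^b$ in $\exp(N)\prod_k\ell_k^{\pi_k}$, and it is a polynomial in $z$.

At most $(s+1)P(s)$ partitions contribute to $[z^s]H$. Each contributes at most $s+1$ matrices of rank at most one in $(a,b)\times(c,d)$. This gives the first rank bound. The second follows from $[z^s]H_{abcd}=[z^{w-s}]H_{adcb}$, by~\eqref{eq:sym}. In both cases, division by $\chi(a)\chi(b)$ only rescales rows and columns.

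\subsection{Halving the number of edges}

A \emph{diagram} is a directed multigraph with the same even number of edges for every ordered pair of vertices, loops included. Each edge has an integer weight $e\ge0$ and the label set $[0:P(e)-1]$. Each vertex has a table, which assigns a function of $\theta$ to every labeling of the edge ends at that vertex. A loop has two ends. The \emph{value} of the diagram is the sum of the products of table entries, taken over all labelings in which the two ends of each edge agree.

Consider a diagram with $q^2$ vertices, $q$ even, with $M$ edges and total weight at most $E$. We show that its value is a sum of at most $(2E+1)^{3M/2}$ values of diagrams that have $q$ vertices, $M/2$ edges and total weight at most $E$.

Arrange the vertices in a $q\times q$ array. Number the edges of each ordered pair from $1$ to $2h$. For $t\in[1:h]$, match edge $2t-1$ from $(i,j)$ to $(k,l)$ with edge $2t$ from $(i,l)$ to $(k,j)$. Every edge is matched exactly once. Write $a,c$ for the tail and head labels of the first edge, and $b,d$ for those of the second. Then $(a,b)$ lies in row $i$ and $(c,d)$ in row $k$. Likewise, $(a,d)$ lies in column $j$ and $(c,b)$ in column $l$.

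Sum over all end labels independently, and impose agreement by~\eqref{eq:sepid} for each matched pair. Expand the product and fix one index $s$ for each pair. The numbers $w$ of all pairs total at most $2E$. Hence $\sum s\le E$ or $\sum(w-s)\le E$.

Suppose that $\sum s\le E$. By the first rank bound, each $F_s$ is a sum of at most $(2E+1)^2$ arrays of the form
\[
\sum_{v=0}^{P(s)-1}U(v,a,b)\,V(v,c,d).
\]
Expand again and fix one such array for each pair. Regard $v$ as the label of a new edge of weight $s$ from row $i$ to row $k$. Merge each row into one vertex. Its table entry is the sum, over all old end labels in the row, of the product of the old entries and the factors $U,V$ belonging to that row. By distributivity, the value of the new diagram is the term we fixed. It has $q^2h$ edges for each ordered pair, which is an even number.

Otherwise $\sum(w-s)\le E$, and we do the same with columns and the second rank bound. In either case there are at most $(2E+1)^3$ choices for each of the $M/2$ pairs, as required.

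\subsection{The initial diagram}

For bounded $\nu$ the lemma holds with $r=1$ and $S=2^\nu$, so let $\nu$ be large. Put $r=2\lceil\log\nu\rceil$, and let $J$ be the largest integer with $g:=r^{2^J}\le\nu^{1/4}$. Then $g>\nu^{1/8}$, so
\begin{equation}\label{eq:J}
2^J=\Omega(\log\nu/\log\log\nu).
\end{equation}
Let $\ell=\lceil\nu/g^2\rceil\ge g^2$ and $b=2^\ell$. Extend $\phi$ by zero to integers of $g^2\ell$ bits. It remains a bit product. Write $u=\sum_{i,j=0}^{g-1}u_{ij}b^{i+gj}$ with digits $u_{ij}\in[0:b-1]$, and set
\[
h_i(Z)=\sum_ju_{ij}Z^j,\qquad h(Z)=\sum_ib^ih_i(Z).
\]
Then $u=h(b^g)$. Also $\phi(u)=\prod_i\phi^{(i)}$, where $\phi^{(i)}$ depends only on $h_i$. Since $\deg h^2<2g$, Lagrange interpolation gives constants $\omega_t$, independent of $u$, with
\[
u^2=\sum_{t=0}^{2g-1}\omega_th(t)^2 .
\]

Take vertices $0,\dots,g-1$ and two edges from each $i$ to each $t$. They will carry $h_i(t)$ and $h_i(t+g)$, which are nonnegative integers below $b(2g)^g\le2^{2\ell}$. Give every edge weight $(2\ell+1)^2$. There are enough labels, because distinct subsets of $[2:2\ell+1]$, padded with ones, give distinct partitions of $(2\ell+1)^2$.

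The table entry at vertex $i$ is zero unless its outgoing labels are the values of a polynomial $h_i$ of degree below $g$ with coefficients in $[0:b-1]$. Such a polynomial is unique, and the entry is then
\[
\phi^{(i)}\exp\Big(\Lambda\big(2\theta b^ih_i(b^g)-\omega_iz_i^2-\omega_{i+g}z_{i+g}^2\big)\Big).
\]
Here $z_i$ is the sum over $i'$ of $b^{i'}$ times the incoming label on the first edge from $i'$. The number $z_{i+g}$ is formed in the same way from the second edges.

Labelings that agree on every edge and pass all these tests correspond bijectively to the integers $u$, and for them $z_t=h(t)$. So the value of the diagram is the left side of~\eqref{eq:sparse}. Every entry is a single term $\alpha e^{\mu\theta}$. The diagram has $M=2g^2$ edges and total weight $E=M(2\ell+1)^2$, and
\[
\sqrt{ME}=2g^2(2\ell+1)\le12\nu .
\]

\subsection{Counting the terms}

Apply the halving step $J$ times. A diagram at stage $j$ has $r^{2^{J-j}}$ vertices, $M_j=2^{-j}M$ edges and total weight at most $E$. We end with at most $(2E+1)^{3M}$ diagrams on $r$ vertices. By~\eqref{eq:count}, the value of each is a sum of at most $\exp(3\sqrt{M_JE})$ products of $r$ entries. The logarithm of the total number of products is thus
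\begin{equation}\label{eq:top}
O\big(\sqrt\nu\log\nu+\nu2^{-J/2}\big).
\end{equation}

Now fix an entry of a final diagram. Its vertex arose by merging a fraction $1/r$ of the vertices of stage $j$, for every $j<J$. Those vertices have $2M_j/r$ edge ends, of total weight at most $2E$. By~\eqref{eq:count}, these ends have at most $\exp(6\sqrt{M_jE/r})$ labelings.

Expanding the entry back to stage $0$ gives one summand for each choice of such labelings at all stages. Each summand is a scalar times a product of initial entries, hence a single term $\alpha e^{\mu\theta}$. The logarithm of the number of terms in the entry is therefore at most
\begin{equation}\label{eq:bottom}
6\sum_{j\ge0}\sqrt{2^{-j}ME/r}=O(\nu/\sqrt{\log\nu}).
\end{equation}

By~\eqref{eq:J}, both~\eqref{eq:top} and~\eqref{eq:bottom} are $O(\nu\sqrt{\log\log\nu/\log\nu})$, uniformly in $\phi$ and $\Lambda$. Let $S$ be the least integer that is at least $\nu$, $2^r$ and both of the resulting bounds on the counts. Padding with zero terms gives~\eqref{eq:sparse}. \hfill\IEEEQED

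\end{document}
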